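\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\given}{\,|\,}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\etaloc}{\eta_{\mathrm{loc}}}
\newcommand{\gap}{\Delta_*}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\MB}{MB}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{A short proof of the sample complexity of Bayesian network learning by testing and masking}
\author{Claude}
\date{Autonomous unpublished manuscript}

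\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the sample complexity theorem of Gao and Aragam for learning a Bayesian network by greedy Markov boundary search. The proof consists of one tail bound, derived from Markov's inequality, and one deterministic induction. It uses no minimax theory and gives a smaller sample size: the dependence on the depth of the graph disappears, and the dependence on the error probability becomes logarithmic. Read literally, the original statement is false, and we show by examples that it needs two corrections. The masking test and its margin must refer to the same conditioning set, and the constant in the logarithmic bound on the boundary size cannot be arbitrary. We prove the theorem for both choices of conditioning set, with explicit dependence on the boundary size.
\end{abstract}

\section{Introduction}

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG), and structure learning asks for this graph given independent samples. Many DAGs describe the same distribution, so an assumption is needed to single one out. One useful type of assumption says that a variable is harder to predict than some of its ancestors. The graph can then be built from the sources downward.

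\citet{gao2021} formulated such an assumption in terms of entropy and turned it into the \emph{testing and masking} (TAM) algorithm. Their main result (Theorem~5.1 there) concerns $d$ binary variables and a DAG of depth $r$ whose ancestral Markov boundaries have size at most $M\lesssim\log d$. It asserts that TAM recovers the DAG with probability $1-\epsilon$ from
\begin{equation}\label{eq:old}
n\gtrsim\frac{d^2r\log^3d}{\gap^2\,\epsilon}
\end{equation}
samples, where $\gap$ is the smallest relevant margin. Their proof starts from the risk bound for the minimax entropy estimator of \citet{wu2016}, which rests on polynomial approximation. It then carries a failure probability through every greedy step and every layer. In this paper we show that both ingredients can be dropped.

\subsection{Contributions}

\begin{enumerate}
\item \emph{A short proof} (Appendix~\ref{app:proof}). We view an entropy estimate as the smallest log-loss in a finite class of distributions. Markov's inequality then gives an exponential tail bound (Proposition~\ref{prop:tail}), so a single union bound makes all estimates accurate at once. On that event, TAM makes no mistakes (Proposition~\ref{prop:det}).

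\item \emph{Sample complexity} (Theorem~\ref{thm:main}). Our bounds hold for every $M$. When $2^M\lesssim d$ they require fewer samples than \eqref{eq:old}. For the polynomial-time version of TAM, the requirement is
\[
n\gtrsim\frac{d\log d}{\gap}+\frac{\log^2d+\log(1/\epsilon)}{\gap^2}.
\]

\item \emph{Corrections to the statement} (Proposition~\ref{prop:false}). The theorem cannot be proved exactly as printed. Its margin $\eta$ conditions on all earlier layers, as does the masking test in Algorithm~1 of \citet{gao2021}. It is stated, however, for their Algorithm~3, whose test conditions only on a Markov boundary. This combination fails on a five-node example. We prove both consistent versions: Algorithm~3 with the margin that it actually tests, and Algorithm~1 with the original margin. Our estimator for the latter is not computationally efficient. We also show that no algorithm attains \eqref{eq:old} if the constant in $M\lesssim\log d$ is arbitrary. We therefore read this hypothesis as $2^M\lesssim d$, which is how it is used in the running time analysis of \citet[Section~5.1]{gao2021}.
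\end{enumerate}

\subsection{Related work}

Recovering a DAG by comparing residual uncertainties goes back to the equal variance model of \citet{peters2014}; see \citet{ghoshal2017}, \citet{chen2019} and \citet{gao2020} for algorithms. The entropic conditions and the algorithm studied here are due to \citet{gao2021}, whose greedy step is the forward phase of IAMB \citep{tsamardinos2003}. Our induction condenses the combinatorial reasoning in their Appendices~D and~E. We know of no other proof or correction of their theorem.

Greedy selection by conditional entropy was analyzed for undirected models by \citet{netrapalli2012}. Arguing deterministically on one event of uniform accuracy is a standard device, used for example by \citet{bresler2015} for Ising models and by \citet{gao2022} for Gaussian DAGs.

The ingredients of our tail bound are also known. Markov's inequality for likelihood ratios, summed over a discrete class, underlies the work of \citet{barron1991}; for empirical distributions it is the method of types \citep[Chapter~11]{cover2006}. \citet{zhao2020} proves concentration of the log-likelihood uniformly over distributions on a finite alphabet, and we need only an easy binary form of this. Discretized classes of Bayesian networks are used for distribution learning by \citet{brustle2020} and \citet{bhattacharyya2025}. We prove directly what we need of these ideas.

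\section{Preliminaries}

\paragraph{Notation}
Let $V=\{1,\dots,d\}$ with $d\ge2$, and let $X\in\{0,1\}^d$ have a strictly positive distribution $P$, as in \citet{gao2021}. We observe independent copies $X^{(1)},\dots,X^{(n)}$. Logarithms are natural. For distinct nodes $k,i\notin S$ we abbreviate
\begin{equation}\label{eq:mi}
H(k\given S)=H(X_k\given X_S),\qquad I(k;i\given S)=H(k\given S)-H(k\given S\cup\{i\}).
\end{equation}
A minimum over an empty set is $+\infty$.

\paragraph{Graphical models}
Throughout, $G$ is a \emph{minimal I-map} of $P$. This means that $P(x)=\prod_kP(x_k\given x_{\pa(k)})$ and that no edge can be deleted without losing this property. Put $A_0=\emptyset$. The \emph{layer} $L_{j+1}$ consists of the nodes outside $A_j$ whose parents all lie in $A_j$, and $A_{j+1}=A_j\cup L_{j+1}$. The \emph{depth} $r$ is the first index with $A_r=V$.

We use two textbook facts \citep{koller2009}. First, by positivity, for $k\notin A$ the sets $m\subseteq A$ with $X_k\indep X_{A\setminus m}\given X_m$ are closed under intersection. The smallest one is the \emph{Markov boundary} $\MB(k;A)$. Second, each variable is independent of its nondescendants given its parents.

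For $k\notin A_j$ let $m_{jk}=\MB(k;A_j)$, and let $M=\max_{j,k}|m_{jk}|$. By definition,
\begin{equation}\label{eq:mb}
H(k\given m_{jk})=H(k\given A_j),\qquad I(k;\ell\given m_{jk})=0\quad\text{for }\ell\in A_j\setminus m_{jk}.
\end{equation}
A node $k\in L_{j+1}$ has no descendants in $A_{j+1}$. Hence $m_{jk}\subseteq\pa(k)$, and minimality of $G$ forces equality. Thus for $k\in L_{j+1}$,
\begin{equation}\label{eq:layer}
m_{jk}=\pa(k),\qquad I(k;i\given m_{jk})=I(k;i\given A_j)=0\quad\text{for }i\in L_{j+1}\setminus\{k\}.
\end{equation}
In particular, all in-degrees are at most $M$.

\section{Conditions for recovery}

We assume the two conditions of \citet{gao2021}. The first separates each layer from the later ones.

\begin{condition}\label{cond:ident}
For every $j$ and $k\notin A_{j+1}$, some ancestor $i\in L_{j+1}$ of $k$ satisfies $H(i\given A_j)<H(k\given A_j)$ and $I(k;i\given A_j)>0$.
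\end{condition}

Fix any such \emph{important ancestor} $i_{jk}$ for each pair $(j,k)$. Taking minima over these pairs, define
\begin{gather*}
\Delta=\min\big[H(k\given A_j)-H(i_{jk}\given A_j)\big],\\
\eta=\min I(k;i_{jk}\given A_j),\qquad \etaloc=\min I(k;i_{jk}\given m_{jk}).
\end{gather*}
The second condition keeps a greedy search inside the Markov boundary.

\begin{condition}\label{cond:pps}
For every $j$, $k\notin A_j$, $m\subsetneq m_{jk}$ and $\ell\in A_j\setminus m_{jk}$,
\[
\max_{c\in m_{jk}\setminus m}I(k;c\given m)-I(k;\ell\given m)>0.
\]
\end{condition}

Let $\widetilde\Delta$ be the smallest of these differences, and let
\[
\xi=\tfrac12\min\big\{I(k;c\given m):\ j\ge0,\ k\notin A_j,\ m\subsetneq m_{jk},\ c\in m_{jk}\setminus m\big\}.
\]
The algorithm takes two thresholds $\omega,\kappa\in(0,1]$, and we put
\[
\gap=\min\{\Delta/2,\ \omega,\ \kappa,\ \widetilde\Delta/2\}.
\]
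Apart from $\etaloc$, these are the quantities in the original theorem.

\section{Entropy estimation}

For $S\subseteq V$ and a finite class $\Q_S$ of distributions on $\{0,1\}^S$, define
\[
\Lambda_S(Q)=-\frac1n\sum_{a=1}^n\log Q\big(X_S^{(a)}\big),\qquad \wh H(S)=\min_{Q\in\Q_S}\Lambda_S(Q).
\]
Set $\wh H(k\given S)=\wh H(S\cup\{k\})-\wh H(S)$, and define $\wh I$ from $\wh H$ as in \eqref{eq:mi}. We use two classes.
\begin{itemize}
\item \emph{Plug-in estimator.} Here $\Q_S$ consists of the distributions whose masses are multiples of $1/n$. The empirical distribution belongs to $\Q_S$ and minimizes $\Lambda_S$ among all distributions, so $\wh H(S)$ is the usual empirical entropy.
\item \emph{Network estimator of order $q$.} Here $\Q_S$ consists of the marginals on $S$ of the Bayesian networks on $V$ that have in-degrees at most $q$ and whose conditional probabilities are multiples of $1/n$.
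\end{itemize}

\begin{proposition}\label{prop:tail}
Fix $k\notin S$. Use either the plug-in estimator with any $K\ge2^{|S|+1}$, or the network estimator of order $q\ge M$ with $K=d2^q$. If $0<u\le1$ and $n\ge\max\{16/u^2,\ 12K\log K/u\}$, then
\[
\Pr\Big(\big|\wh H(k\given S)-H(k\given S)\big|\ge3u\Big)\le4e^{-nu^2/4}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:tail}. No lower bound on the masses of $P$ enters the estimate.

\section{Learning DAGs}

\subsection{Algorithm}

Algorithm~\ref{alg:tam} is TAM, with the masking loop written as a single scan. A node is masked in the original loop exactly when it is rejected in the scan. The \emph{local} version is Algorithm~3 of \citet{gao2021}. The \emph{global} version is their Algorithm~1, with boundaries and entropies supplied by their greedy search. Ties are broken arbitrarily.

\begin{algorithm}[t]
\caption{TAM \citep{gao2021}}\label{alg:tam}
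\textbf{Input:} samples and thresholds $\omega,\kappa$. \quad\textbf{Output:} a DAG $\wh G$.

Start with $\wh A=\emptyset$ and repeat until $\wh A=V$:
\begin{enumerate}
\item \emph{Search.} For each $k\notin\wh A$, start from $m=\emptyset$. While some $\ell\in\wh A\setminus m$ has $\wh I(k;\ell\given m)>\kappa$, add the $\ell$ with the largest such value to $m$. Call the final set $\wh m_k$.
\item \emph{Scan.} Visit the nodes $k\notin\wh A$ in increasing order of $\wh H(k\given\wh m_k)$. Accept $k$ unless $\wh I(k;i\given C_k)\ge\omega$ for some $i$ accepted earlier in this scan. Here $C_k=\wh m_k$ in the local version and $C_k=\wh A$ in the global version.
\item Give each accepted node $k$ the parent set $\wh m_k$, and add it to $\wh A$.
\end{enumerate}
\end{algorithm}

The following statement is deterministic and applies to any estimator.

\begin{proposition}\label{prop:det}
Assume Conditions~\ref{cond:ident} and~\ref{cond:pps} and $\kappa\le\xi$. Consider the inequality
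\begin{equation}\label{eq:good}
\big|\wh H(k\given S)-H(k\given S)\big|<\gap/2.
\end{equation}
The local version returns $G$ if $\omega\le\etaloc/2$ and \eqref{eq:good} holds whenever $k\notin S$ and $|S|\le M+1$. The global version returns $G$ if $\omega\le\eta/2$ and \eqref{eq:good} holds whenever $k\notin S$.
\end{proposition}

\subsection{Main statistical guarantees}

A union bound joins the two propositions and gives the main theorem.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:ident} and~\ref{cond:pps}, and let $\kappa\le\xi$ and $\epsilon\in(0,1)$. In each of the following cases $\wh G=G$ with probability at least $1-\epsilon$, where $C$ is an absolute constant.
\begin{enumerate}
\item[(a)] The local version is run with the plug-in estimator, $\omega\le\etaloc/2$, and
\[
n\ge C\left(\frac{(M+1)2^M}{\gap}+\frac{(M+1)\log d+\log(1/\epsilon)}{\gap^2}\right).
\]
\item[(b)] The global version is run with the network estimator of order $q\ge M$, $\omega\le\eta/2$, and
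\[
n\ge C\left(\frac{d2^q\log(d2^q)}{\gap}+\frac{d+\log(1/\epsilon)}{\gap^2}\right).
\]
\end{enumerate}
In particular, if $2^M\le c_0d$ for a constant $c_0$, then the sample size \eqref{eq:old} suffices in both cases, with $q=\lfloor\log_2(c_0d)\rfloor$ in (b).
\end{theorem}

Part (a) keeps the original algorithm, which runs in time polynomial in $n$ and $d$. Part (b) keeps the original conditions, margins and thresholds, but its estimator requires an exhaustive search.

\begin{remark}
\citet{gao2021} leave the estimator open in their algorithms and choose that of \citet{wu2016} for the analysis. On an alphabet of size $K$, it has mean squared error $O((K/(n\log K))^2+\log^2K/n)$ when $n\gtrsim K/\log K$. It can also be used in (a), by taking medians over $O((M+1)\log d+\log(1/\epsilon))$ batches of $O(2^M/\gap+(M+1)^2/\gap^2)$ samples. The inequalities of Chebyshev and Hoeffding then give \eqref{eq:good} for all $|S|\le M+1$ with probability $1-\epsilon$. This again stays within \eqref{eq:old} when $2^M\lesssim d$.
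\end{remark}

\subsection{Comparison with the original statement}

The printed theorem pairs the local version with the hypothesis $\omega\le\eta/2$. By the chain rule and \eqref{eq:mb},
\begin{equation}\label{eq:chain}
I(k;i\given A_j)=I(k;i\given m_{jk})+I\big(X_k;X_{A_j\setminus m_{jk}}\given X_{m_{jk}},X_i\big),
\end{equation}
so $\etaloc\le\eta$. The proof in \citet[Appendix~E.3]{gao2021} omits the last term of \eqref{eq:chain}. Whenever that step is valid, $\etaloc=\eta$, and Theorem~\ref{thm:main}(a) applies with the original threshold. This is so for every faithful distribution (Appendix~\ref{app:faithful}), but not in general.

\begin{proposition}\label{prop:false}
\leavevmode
\begin{enumerate}
\item[(a)] There is a strictly positive distribution on five binary variables that satisfies Conditions~\ref{cond:ident} and~\ref{cond:pps}, has $\xi>0$, and has the following property. For all fixed $0<\omega\le\eta/2$ and $0<\kappa\le\xi$ and every consistent entropy estimator, the local version has $\Pr(\wh G=G)\to0$ as $n\to\infty$.
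\item[(b)] If $2^M\lesssim d$ is weakened to $M\le16\log d$, then no algorithm has sample complexity \eqref{eq:old} under the remaining hypotheses, even when $\etaloc=\eta$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:examples}. They play no role in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The guarantee for TAM follows from the uniform accuracy of its entropy estimates, and that accuracy follows from Markov's inequality. Separating the two steps shortens the proof, lowers the sample size, and shows which margin each version of the algorithm needs. We leave open whether some polynomial-time algorithm attains \eqref{eq:old} under the hypotheses of Theorem~\ref{thm:main}(b).

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

\begin{proof}
Let $T$ be $S$ or $S\cup\{k\}$, and write $\Lambda_T(P)$ for the loss of the true marginal. Both estimators satisfy
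\begin{equation}\label{eq:class}
|\Q_T|\le\big(K(n+1)\big)^K\qquad\text{and}\qquad\wh H(T)\le\Lambda_T(P)+u.
\end{equation}
For the plug-in estimator this is immediate. For the network estimator there are at most $d^{qd}\le K^K$ graphs, each with at most $K$ parameters. Moreover, rounding each $\theta=P(X_v=1\given x_{\pa(v)})$ to $\lceil(n-1)\theta\rceil/n$ multiplies each of $\theta$ and $1-\theta$ by at least $1-1/n$. The rounded network therefore satisfies $Q\ge(1-1/n)^dP$, as do its marginals, and its excess loss is at most $2d/n\le u$.

We first show that $\wh H(T)$ is rarely much smaller than $\Lambda_T(P)$. Since $1+x^2\le e^x$ for $x\ge0$, we have $n+1\le K^2e^{\sqrt n/K}$, and so $|\Q_T|\le K^{3K}e^{\sqrt n}\le e^{nu/2}$. For fixed $Q$, the likelihood ratio $e^{n(\Lambda_T(P)-\Lambda_T(Q))}$ has mean one. Markov's inequality, a union bound over $\Q_T$, and \eqref{eq:class} give
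\begin{equation}\label{eq:fit}
\Pr\big(|\wh H(T)-\Lambda_T(P)|>u\big)\le|\Q_T|\,e^{-nu}\le e^{-nu/2}.
\end{equation}

Next, $\Lambda_{S\cup\{k\}}(P)-\Lambda_S(P)$ is the sample mean $\overline W$ of $W=-\log P(X_k\given X_S)\ge0$. We have $\E W=H(k\given S)$, and $\E e^W=2$ because $X_k$ is binary. Expanding the exponential gives, for $|\lambda|\le1$,
\[
\E e^{\lambda W}\le1+\lambda\E W+\lambda^2\,\E(e^W-1)\le e^{\lambda\E W+\lambda^2}.
\]
Markov's inequality for $e^{\lambda n\overline W}$ with $\lambda=\pm u/2$ yields $\Pr(|\overline W-H(k\given S)|\ge u)\le2e^{-nu^2/4}$. Combining this with \eqref{eq:fit} for the two sets $T$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}

\begin{proof}
By \eqref{eq:good}, each value of $\wh I$ used below has error less than $\gap$. By induction, it suffices to show that a round starting from $\wh A=A_j$ accepts exactly $L_{j+1}$ and assigns the correct parents.

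\emph{Search.} Suppose that the current set satisfies $m\subseteq m_{jk}$, as it does initially. If $m\ne m_{jk}$, let $c$ maximize $I(k;c\given m)$ over $m_{jk}\setminus m$. Then
\[
\wh I(k;c\given m)>2\xi-\gap\ge\kappa,\qquad
\wh I(k;c\given m)-\wh I(k;\ell\given m)>\widetilde\Delta-2\gap\ge0\quad(\ell\in A_j\setminus m_{jk}).
\]
So the search continues and adds an element of $m_{jk}$. If $m=m_{jk}$, then by \eqref{eq:mb} all estimates are below $\gap\le\kappa$, and the search stops. Hence $\wh m_k=m_{jk}$ for all $k\notin A_j$.

\emph{Scan.} Suppose that, among the nodes visited before $k$, exactly those in $L_{j+1}$ were accepted. If $k\in L_{j+1}$, then by \eqref{eq:layer} all its test statistics are below $\gap\le\omega$, so $k$ is accepted. Otherwise let $i=i_{jk}\in L_{j+1}$. By \eqref{eq:mb} and the hypothesis on $\omega$,
\[
\wh H(k\given m_{jk})-\wh H(i\given m_{ji})>\Delta-\gap>0,\qquad\wh I(k;i\given C_k)>2\omega-\gap\ge\omega.
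\]
So $i$ was visited before $k$, was accepted, and causes $k$ to be rejected. The scan thus accepts exactly $L_{j+1}$, and these nodes receive the correct parents by \eqref{eq:layer}.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:tail} with $u=\gap/6$ to each of the $N$ pairs $(k,S)$ required by Proposition~\ref{prop:det}. In case (a), $K=2^{M+2}$ and $N\le d^{M+2}$. In case (b), $K=d2^q$ and $N\le d2^d$. For $C$ large enough, either hypothesis on $n$ gives
\[
n\ge\frac{12K\log K}{u}+\frac{16+4\log(4N/\epsilon)}{u^2}.
\]
So \eqref{eq:good} holds for all $N$ pairs, except with probability $4Ne^{-nu^2/4}\le\epsilon$, and then $\wh G=G$. If $2^M\le2^q\le c_0d$, both sample sizes are $O\big((d^2\log d+\log(1/\epsilon))/\gap^2\big)$, which proves the last assertion.
\end{proof}

\section{Examples and further discussion}\label{app:examples}

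In the examples we code the variables by $\pm1$, so that a conditional distribution is specified by its mean. The entropy $h(\mu)$ of a sign with mean $\mu$ is even and satisfies $h'(\mu)\le-\mu$ on $[0,1)$. For two signs $Y,Z$, Pinsker's inequality and the $\chi^2$ bound on relative entropy read
\begin{equation}\label{eq:cov}
\tfrac12\cov(Y,Z)^2\le I(Y;Z)\le\frac{\cov(Y,Z)^2}{\var Y\,\var Z}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:false}(a)}

\begin{proof}
Let $X_1,X_2$ be independent with means $1/2$ and $3/7$. Put $a=1/2$ if $X_2=1$ and $a=-1/4$ otherwise, so that $\E a=\E(1/a)=2/7$. With $\gamma=1/100$, define a network by
\[
\E[X_3\given X_1,X_2]=aX_1,\quad
\E[X_4\given X_1,X_2]=\frac{\gamma(1+X_1)}a,\quad
\E[X_5\given X_3,X_4]=\frac15+\frac{X_3X_4}2.
\]
The distribution is strictly positive, and the graph is a minimal I-map with layers $\{1,2\}$, $\{3,4\}$, $\{5\}$. Since $X_3$ and $X_4$ are independent given $X_1,X_2$,
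\[
\E[X_5\given X_1,X_2]=\frac15+\frac{\gamma(1+X_1)}2,\qquad
\cov(X_5,X_3\given X_1,X_2)=\frac{\gamma(1+X_1)}2\Big(\frac1a-a\Big).
\]
The first formula gives $m_{1,5}=\{1\}$. The conditional covariance is nonzero when $X_1=1$, but it averages to zero over $X_2$. By the law of total covariance and \eqref{eq:cov},
\begin{equation}\label{eq:cancel}
I(5;3\given A_1)>0=I(5;3\given m_{1,5}).
\end{equation}
The means of $X_3,X_4,X_5$ are $1/7$, $3\gamma/7$ and $1/5+3\gamma/4$. The covariances $c_{k\ell}=\cov(X_k,X_\ell)$ are
\begin{gather*}
c_{13}=\tfrac3{14},\quad c_{23}=\tfrac{15}{98},\quad c_{14}=\tfrac{3\gamma}{14},\quad c_{24}=\tfrac{180\gamma}{49},\quad c_{34}=\tfrac{141\gamma}{98},\\
c_{15}=\tfrac{3\gamma}8,\quad c_{25}=0,\quad c_{35}=\tfrac{3\gamma}{28},\quad c_{45}=\tfrac1{14}-\tfrac{9\gamma^2}{28}.
\end{gather*}

\emph{Condition~\ref{cond:ident}.} Node $1$ has the largest absolute mean and is correlated with nodes $3,4,5$. It is therefore an important ancestor of each of them for $j=0$. Given $X_1,X_2$, the absolute conditional means of $X_3,X_5,X_4$ lie in $[0.25,0.5]$, $[0.2,0.21]$ and $[0,0.08]$, respectively. Hence
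\begin{equation}\label{eq:order}
H(3\given A_1)<H(5\given A_1)<H(4\given A_1).
\end{equation}
Together with \eqref{eq:cancel}, this makes $3$ an important ancestor of $5$ for $j=1$.

\emph{Positivity of $\xi$.} The nonempty boundaries are $m_{1,3}=m_{1,4}=\{1,2\}$, $m_{1,5}=\{1\}$ and $m_{2,5}=\{3,4\}$. Each node is correlated with every member of its boundary, which handles $m=\emptyset$. When $m$ omits just one member, positivity follows from minimality of the boundary.

\emph{Condition~\ref{cond:pps}.} We verify it for every set $A$ closed under taking ancestors, and not only for the sets $A_j$. It is vacuous unless $\emptyset\ne\MB(k;A)\ne A$. The conditional mean of $X_5$ given $X_1,X_2$ and one of $X_3,X_4$ depends on all three arguments, so four cases remain:
\[
\begin{array}{c|c|c|l}
k&A&\MB(k;A)&\text{comparison}\\\hline
5&\{1,2\}&\{1\}&c_{15}>2c_{25}\\
5&\{1,2,3,4\}&\{3,4\}&c_{45}>2\max(c_{15},c_{25})\\
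3&\{1,2,4\}&\{1,2\}&c_{13}>2c_{34}\\
4&\{1,2,3\}&\{1,2\}&c_{24}>2c_{34}
\end{array}
\]
All variances are at least $3/4$, so by \eqref{eq:cov} the last column settles the case $m=\emptyset$. If the boundary is $\{b,c\}$ and $m=\{b\}$, the chain rule gives $I(k;c\given m)-I(k;\ell\given m)=I(k;c\given\{b,\ell\})$. This is positive, because $P$ is positive and $\E[X_k\given X_b,X_c,X_\ell]=\E[X_k\given X_b,X_c]$ depends on $X_c$.

\emph{Failure.} With probability tending to one, all estimates are within any fixed tolerance of the truth. The local and global tests coincide in the first round. By the argument of Appendix~\ref{app:det}, that round returns $\{1,2\}$, and the next search finds the correct boundaries. By \eqref{eq:order}, the second scan visits $3,5,4$ in that order. Node $5$ is tested only against node $3$, so by \eqref{eq:cancel} it is accepted. It receives the parent set $\{1\}$ instead of $\{3,4\}$.
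\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}(b)}

\begin{proof}
Let $d$ be large and $s=\lceil15\log d\rceil$. Let $U=(U_1,\dots,U_s)$ consist of independent signs with mean $1/2$, put $g=\sum_iU_i/(8s)$, and define
\[
\E[Z\given U]=2g,\qquad\E[Y\given U,Z]=g+s^{-3}\sigma(U)(Z-2g).
\]
Here either $\sigma\equiv0$, or $\sigma$ is any function with values $\pm1$. The other variables are isolated fair signs. The graph has edges from every $U_i$ to $Z$ and $Y$, and it has the edge $Z\to Y$ exactly when $\sigma\not\equiv0$.

We first bound the margins. Note that $\E[Y\given U]=g$. Let $m$ be a set of coordinates of $U$ that omits $b\ge1$ of them, including $i$, and let $T$ be the sum of the omitted coordinates. Then
\begin{align*}
\cov(Z,U_i\given U_m)&=2\cov(Y,U_i\given U_m)=3/(16s),\\
\cov(Y,Z\given U_m)&=2\var(g\given U_m)+O(s^{-3})\gtrsim s^{-2},\\
\cov(Y,U_i\given U_m,Z)&=\var(T\given U_m,Z)/(8sb)+O(s^{-3})\gtrsim s^{-1},\\
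\cov(Y,Z\given U)&=s^{-3}\sigma(U)(1-4g^2).
\end{align*}
The third line uses exchangeability of the omitted coordinates, together with $\var(T\given U_m,Z)\ge\frac35\var T$, which holds because $P(Z=z\given U)\in[3/8,5/8]$.

By \eqref{eq:cov}, the graph is a minimal I-map. Its nonempty boundaries are $U$ and, if $\sigma\not\equiv0$, also $(U,Z)$. Moreover $\xi\gtrsim s^{-6}$ and $M\le s+1\le16\log d$. Every node in $A_j\setminus m_{jk}$ is isolated, so Condition~\ref{cond:pps} holds with $\widetilde\Delta\ge2\xi$.

For $j=0$, $U_1$ is an important ancestor of $Z$ and $Y$, whose means are $1/8$ and $1/16$. If $\sigma\not\equiv0$, then $Z$ is an important ancestor of $Y$ for $j=1$, since $\E[h(g)-h(2g)]\ge\frac32\E g^2\ge3/512$. Thus $\Delta\gtrsim1$ and $\eta=\etaloc\gtrsim s^{-6}$. The thresholds $\omega=\kappa=s^{-7}$ are admissible for all these models and give $\gap=s^{-7}$. For large $d$, the sample size $n=d^3$ therefore satisfies \eqref{eq:old} with $\epsilon=1/4$, whatever the implied constant.

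Now draw $\sigma$ uniformly among the functions with values $\pm1$. Given that the $n$ sampled values of $U$ are distinct, the sample has the same law as under $\sigma\equiv0$. They fail to be distinct with probability at most $n^2(5/8)^s\le1/d$. Hence no algorithm can decide whether $Z\to Y$ is present with success probability $3/4$ in all these models.
\end{proof}

\subsection{Faithful distributions}\label{app:faithful}

Suppose that $P$ is faithful to $G$, meaning that every conditional independence in $P$ is a $d$-separation in $G$. Fix $k\notin A_{j+1}$, and let $D$ consist of $k$ and its ancestors outside $A_j$. A node of $A_j$ with a child in $D$ has a directed path to $k$ that meets no other node of $A_j$. By faithfulness, it belongs to $m_{jk}$.

The conditional law of $X_D$ given $X_{A_j}$ is $\prod_{v\in D}P(x_v\given x_{\pa(v)})$, so it depends on $X_{A_j}$ only through $X_{m_{jk}}$. Since $k$ and $i_{jk}$ lie in $D$, the last term of \eqref{eq:chain} vanishes for $i=i_{jk}$. Therefore $\etaloc=\eta$.

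\end{document}
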